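# Worst-Case $\mathsf E_\gamma$-Mixing Time: A Threshold at $\gamma=e^{\alpha/2}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, to leading order, the largest zero-error $\mathsf E_\gamma$-mixing time of an $\alpha$-locally differentially private Markov kernel on an arbitrary finite alphabet, whenever both $\gamma$ and $e^\alpha/\gamma$ tend to infinity. In this regime, the bound of Zamanlooy, Asoodeh, Diaz and Calmon is asymptotically exact for $\gamma\gg e^{\alpha/2}$ and too large by a factor of $e$ for $\gamma\ll e^{\alpha/2}$. When $\gamma$ has order $e^{\alpha/2}$, the factor is given by an explicit profile with infinitely many corners, attained by noisy directed cycles. We also find the largest probability that a chain on $k+1$ states first hits a given state at time $t$, whenever $k$ divides $t$.**

## I. Introduction

Let $\mathsf K$ be a Markov kernel with positive entries on a finite set $\mathcal X$, and let $Q^*$ be its stationary distribution. The zero-error $\mathsf E_\gamma$-mixing time $t_\gamma^{\mathsf K}(0)$ is the first time at which the law of the chain is at most $\gamma Q^*$, from every initial state. Zamanlooy et al. [1] studied it for the family $\mathcal F_\alpha$ of $\alpha$-locally differentially private (LDP) kernels, which satisfy $\mathsf K(y|x)\le e^\alpha\mathsf K(y|x')$ for all $x,x',y$. Iterating a non-linear strong data processing inequality (SDPI), they obtained [1, Theorem 4]
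$$t_\gamma^{\mathsf K}(0)\le\left\lceil\frac{\log\zeta(\gamma)}{\log\zeta(e^\alpha)}\right\rceil,\qquad \zeta(a):=\frac{a-1}{a+1},\tag{1}$$
for $1<\gamma<e^\alpha$. The rate $\zeta(e^\alpha)$ is the classical contraction coefficient of Birkhoff [2].

The non-linear SDPI has since been extended to quantum channels [3] and to approximate privacy [4], and sharp Rényi contraction coefficients for $\mathcal F_\alpha$ appear in [5]. To our knowledge, (1) remains the best published bound that depends only on $\alpha$ and $\gamma$. Binary randomized response attains it if $Q^*$ is replaced by the law of a second copy of the chain with an arbitrary start. Any improvement must therefore use stationarity.

We determine how much stationarity helps when $\gamma\to\infty$ and $e^\alpha/\gamma\to\infty$. We do not treat bounded $\gamma$ or positive error. The main results are the following.

- Theorem 1 gives the worst-case mixing time in this regime up to a factor $1+o(1)$. Its ratio to (1) falls from $1$ to $1/e$ as $\gamma$ decreases through the scale $e^{\alpha/2}$.
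- The lower bound (Proposition 1) applies randomized response to a leaky directed cycle that is traversed $j$ times. The best $j$ changes infinitely often within the critical window. The noiseless cycle is due to Kozma and Zeitouni, who used it for hitting times [6, Claim 2.1].
- The converse (Theorem 2) holds on all finite alphabets. We group states into classes at which the chain almost regenerates, and then count the paths obtained by deleting and inserting loops.
- Theorem 3 sharpens the "surprise" inequality of Norris, Peres and Zhai [6]. It shows that the Kozma–Zeitouni cycle is exactly optimal when its length divides the time.

**Notation.** We write $L:=e^\alpha$, and $a\sim b$ means $a/b\to1$. Measures are row vectors and functions are column vectors. For $w\ge1$ and $\kappa\ge0$, let
$$\psi(w):=\frac{w^w}{(w-1)^{w-1}}=\inf_{0<\rho<1}\frac{\rho^{1-w}}{1-\rho},\qquad G(\kappa):=\int_0^1e^{\kappa u}\,du=\frac{e^\kappa-1}{\kappa}.$$

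## II. Preliminaries

### A. Mixing Times

For $\gamma\ge1$, the divergence $\mathsf E_\gamma(P\|Q)=\sum_y(P(y)-\gamma Q(y))_+$ vanishes exactly when $P\le\gamma Q$. Define
$$\Gamma_n(\alpha):=\sup_{\mathsf K\in\mathcal F_\alpha}\max_{x,y}\frac{\mathsf K^n(y|x)}{Q^*(y)},$$
where the supremum includes all finite alphabets. The inner maximum is non-increasing in $n$, so
$$t^*_\gamma(\alpha):=\sup_{\mathsf K\in\mathcal F_\alpha}t_\gamma^{\mathsf K}(0)=\min\{n\ge1:\Gamma_n(\alpha)\le\gamma\}.$$
We use one result of [1], its Theorem 5: if $\mathsf K\in\mathcal F_\alpha$, then $\mathsf K^b\in\mathcal F_{\alpha'}$ with $\zeta(e^{\alpha'})=\zeta(e^\alpha)^b$.

### B. Doeblin Decomposition

For $\mathsf K\in\mathcal F_\alpha$, put
$$\lambda(z):=L\min_u\mathsf K(z|u),\qquad S(u,z):=\mathsf K(z|u)-\lambda(z)/L.$$
Then $0\le S(u,z)\le\lambda(z)$, and every row of $S$ sums to $\theta:=1-\lambda(\mathcal X)/L<1$. By induction, $\mathsf K^n(\cdot|x)=S^n(x,\cdot)+L^{-1}\sum_{k<n}\lambda S^k$, and thus $Q^*=L^{-1}\sum_{k\ge0}\lambda S^k$.

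Given $x,y,n$, let
$$p:=S^n(x,y),\qquad h_0:=\sum_{k\ge0}S^k(\cdot,y),\qquad H:=\lambda h_0=LQ^*(y).$$
Then
$$\frac{\mathsf K^n(y|x)}{Q^*(y)}\le1+\frac{Lp}{H}.\tag{2}$$
The bound $S(u,\cdot)\le\lambda$ also gives
$$S^r(x,\cdot)\le\theta^{r-k-1}\lambda S^k\qquad(0\le k<r).\tag{3}$$
Taking $r=n$ and summing over $k$, as in [6, Lemma 2.1], we get
$$H\ge p\sum_{i=0}^{n-1}\theta^{-i}\ge np\,\theta^{-(n-1)/2}\qquad\text{if }p>0.\tag{4}$$

### C. The Profile

For real $w\ge1$ and $s\ge0$, define
$$c_w(s):=\frac{\psi(w)}{w}\,G\!\left(\frac s{w^2}\right),\qquad c(s):=\min_{j\in\{1,2,\dots\}}c_j(s).$$
We have
$$\log\frac{\psi(w)}w=1+\int_0^1\log\Big(1-\frac uw\Big)du=1-\sum_{i\ge1}\frac{w^{-i}}{i(i+1)}.\tag{5}$$
The first two derivatives of $\log G$ are the mean and variance of the density proportional to $e^{\kappa u}$ on $[0,1]$. Hence
$$\tfrac12\le(\log G)'<1,\qquad0<(\log G)''<\tfrac14.\tag{6}$$

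For fixed $s$, (5) gives $\log c_j(s)=1-1/(2j)+O(j^{-2})$. So the minimum is attained, and $1<c(s)<e$ for $s>0$. The function $\log c$ is increasing and 1-Lipschitz, with $c(0)=1$.

As $s\to\infty$, the minimizing $j$ tends to infinity and $c(s)\to e$. The slopes $(\log c_j)'(s)$ strictly decrease in $j$, so $c$ has infinitely many corners. Numerically, the first three lie at $s\approx1.59$, $1.62$ and $2.08$.

## III. Worst-Case Mixing Time

The following is our main result.

**Theorem 1.** *If $n\to\infty$ and $n/e^\alpha\to0$, then*
$$\Gamma_n(\alpha)\sim\frac{e^\alpha}{n\,c(n^2/e^\alpha)}.$$
*Consequently, if $\gamma\to\infty$ and $e^\alpha/\gamma\to\infty$, then*
$$t_\gamma^*(\alpha)\sim\frac1{c(s)}\cdot\frac{\log\zeta(\gamma)}{\log\zeta(e^\alpha)},\qquad\text{where } s\,c(s)^2=\frac{e^\alpha}{\gamma^2}.$$

Within this regime, (1) is asymptotically exact if and only if $\gamma e^{-\alpha/2}\to\infty$. It loses the full factor $e$ if and only if $\gamma e^{-\alpha/2}\to0$. At $\gamma=e^{\alpha/2}$, the worst-case mixing time is about $0.747\,e^{\alpha/2}$.

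The proof combines a construction with a converse in the critical window.

**Proposition 1.** *Let $j,k$ be positive integers with $jk\ge2$, and let $\theta=(L-1)/(L+k)$. If $\theta^k\ge1-1/j$, then*
$$\Gamma_{jk-1}(\alpha)\ge\frac{k+1}{\psi(j)(\theta^{-k}-1)}.$$

*Proof.* Put $\rho=1-1/j$. Define a stochastic matrix $R$ on $\{0,\dots,k\}$ as follows. State $0$ is absorbing, and $i$ moves to $i+1$ for $1\le i<k$. State $k$ moves to $1$ with probability $\rho\theta^{-k}$, and otherwise to $0$. Let
$$\mathsf K(z|u)=\frac{1+(L-1)R(u,z)}{L+k}.$$
Then $\mathsf K\in\mathcal F_\alpha$. Following the cycle gives $\mathsf K^{jk-1}(k|1)\ge\theta^k\rho^{j-1}$. The stationarity equations along the cycle give
$$Q^*(k)=\frac{1+\theta+\dots+\theta^{k-1}}{L+k}+\rho\,Q^*(k),$$
so $Q^*(k)=(1-\theta^k)/((k+1)(1-\rho))$. Taking the ratio proves the claim. ∎

**Theorem 2.** *If $n\to\infty$ and $n^2/L\to s\in(0,\infty)$, then $H\ge(c(s)-o(1))\,np$, uniformly over $\mathsf K\in\mathcal F_\alpha$ and states $x,y$.*

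Sections IV and V prove Theorem 2. We first deduce the main result.

*Proof of Theorem 1.* Passing to subsequences, assume $n^2/L\to s\in[0,\infty]$.

Suppose $s<\infty$. The upper bound follows from (2) and Theorem 2, or from (2) and (4) if $s=0$. For the lower bound, let $j$ attain $c(s)$ and take $k=\lceil(n+1)/j\rceil$ in Proposition 1. Then $\theta^{-k}-1\sim(k^2/L)G(s/j^2)$, which gives the required value.

The hypothesis of Proposition 1 is trivial for $j=1$. For $j\ge2$, put $\beta=-\log(1-1/j)$. Since
$$\frac{\psi(j)}jG(\beta)=\frac{e^{j\beta}}{j\beta}\ge e>c_j(s),$$
we have $s/j^2<\beta$, and the hypothesis holds for large $n$.

Suppose $s=\infty$. Proposition 1 with $k=1$ and $j=n+1$ gives $\Gamma_n\ge(L-1)/\psi(n+1)\sim L/(en)$. For the upper bound, fix $s_0>0$ and let $b=\lfloor n^2/(Ls_0)\rfloor$ and $n'=\lfloor n/b\rfloor$. Then $\mathsf K^b\in\mathcal F_{\alpha'}$ with $e^{\alpha'}\sim L/b$. Moreover, $n'\to\infty$ and $n'^2/e^{\alpha'}\to s_0$. Therefore
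$$\Gamma_n(\alpha)\le\Gamma_{n'}(\alpha')\sim\frac{L}{n\,c(s_0)}.$$
Letting $s_0\to\infty$ proves the first assertion.

For the second, the ratio of logarithms is asymptotic to $L/\gamma$. The number $n_0=L/(\gamma c(s))$ satisfies $n_0^2/L=s$. Since $c$ is increasing, the first assertion places $t_\gamma^*(\alpha)$ eventually between $(1-\eta)n_0$ and $(1+\eta)n_0$, for every fixed $\eta>0$. ∎

## IV. Approximate Regeneration

Throughout Sections IV and V we work in the setting of Theorem 2. Constants in $O(\cdot)$ depend only on $s$. Since $c(s)<e$, we may assume $H\le enp$. Then (4) gives
$$\theta^{-n}=O(1),\qquad1-\theta=O(1/n).$$

The chain may never revisit a state, because the alphabet is arbitrarily large. We therefore group states with nearly the same future. Put $\epsilon=n^{-1/10}$.

**Proposition 2.** *For large $n$, there are an integer $1\le m\le\lceil\sqrt n\rceil$ and disjoint subsets of $\mathcal X$, called classes, with the following properties. Write*
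$$\nu_u(z):=S^m(u,z)h_0(z),\qquad h(u):=\|\nu_u\|_1,\qquad h_C:=\max_{u\in C}h(u).$$

1. *Every class $C$ has $h_C>0$ and $\lambda(C)\ge1-\epsilon$, and $\|\nu_u-\nu_v\|_1=O(\epsilon h_C)$ for $u,v\in C$.*
2. *The set $Z$ of states in no class satisfies $\sum_{r=1}^{n-m}\sum_{u\in Z}S^r(x,u)S^{n-r}(u,y)=o(np)$.*

*Proof.* We use a standard telescoping of entropy. Let $\ell=\lceil\sqrt n\rceil$. For $i\ge1$, set
$$\Psi_i(u)=\sum_zS^i(u,z)h_0(z)\log\frac{S^i(u,z)}{\lambda(z)}\le0,\qquad J_i=S\Psi_i-\Psi_{i+1}.$$
Using $a\log(1/a)\le\alpha a+1/L$, together with $Sh_0\le h_0$ and $\lambda(\mathcal X)\le L$, we obtain
$$\sum_{i=1}^{\ell}\lambda S^{\ell-i}J_i=\lambda S^\ell\Psi_1-\lambda\Psi_{\ell+1}\le-\lambda\Psi_{\ell+1}\le(\alpha+1)H.$$
Choose $m\le\ell$ with $\lambda S^{\ell-m}J_m\le(\alpha+1)H/\ell$.

Let $\xi_v=\sqrt{\nu_v}$ and $\bar\nu_u=\sum_vS(u,v)\nu_v$. The inequality $a\log(a/b)\ge a-b+(\sqrt a-\sqrt b)^2$ and $\theta\le1$ give
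$$J_m(u)\ge\sum_vS(u,v)\|\xi_v-\sqrt{\bar\nu_u}\|_2^2\ge\frac14\sum_{v,v'}S(u,v)S(u,v')\|\xi_v-\xi_{v'}\|_2^2.$$

For $h(v)>0$, let $B_v=\{v':\|\xi_{v'}-\xi_v\|_2\le\epsilon\|\xi_v\|_2\}$. Call $v$ good if $\lambda(B_v)\ge1-\epsilon$, and bad otherwise. If $v$ is bad, every row of $S$ puts mass at least $\theta-1+\epsilon\ge\epsilon/2$ outside $B_v$. Hence $S(h1_{\rm bad})\le8\epsilon^{-3}J_m$. As $\alpha=O(\log n)$,
$$\lambda S^{\ell-m+1}(h1_{\rm bad})=o(H).\tag{7}$$

Take a maximal disjoint family of sets $B_v$ with good centers. For each good $u$ outside their union, $B_u$ meets a chosen $B_v$; attach $u$ to one such set. The resulting sets are the classes. Every member $u$ of the class centered at $v$ has $\|\xi_u-\xi_v\|_2\le3\epsilon\|\xi_v\|_2$. Property 1 follows by Cauchy–Schwarz.

In property 2, the times $r\le\ell$ contribute at most $\ell p$. By (3), the remaining times contribute at most the left side of (7). ∎

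We now fix notation for paths. Let
$$t=n-m,\qquad g_l(u)=S^{l+m}(u,y)\ \ (l\ge0),\qquad H_C=\sum_{u\in C}\lambda(u)h(u),$$
and put $g_l=0$ for $l<0$. Then $h=\sum_lg_l\le h_0$ and $Sh\le h$. Also $\sum_CH_C\le H$ and $H_C=(1+O(\epsilon))\lambda(C)h_C$.

Let $\mathbb P_u$ be the law of the killed chain with matrix $S$ started at $u$. Terms evaluated after killing or at an infinite stopping time are zero. Let $\mathbb W_u$ give each finite path $(X_0=u,\dots,X_{T+m}=y)$, with $T\ge0$, the weight $\prod_iS(X_i,X_{i+1})$. We omit the subscript when $u=x$. If $\sigma$ is a stopping time and $f\ge0$ is determined by the path up to $\sigma$, then
$$\mathbb W[f;\,T=\sigma+l]=\mathbb E[f\,g_l(X_\sigma)]\qquad(l\ge0).$$

The *bridge* is the probability measure $\mathbb B=p^{-1}\mathbb W(\,\cdot\,;T=t)$. Let $N_C$ count the visits to $C$ during $[1,t]$. By property 2, the bridge spends an expected $o(n)$ of these times outside the classes.

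Property 1 has two consequences. First, for $u,v\in C$, the measures of $(X_m,\dots,X_{T+m})$ under $\mathbb W_u$ and $\mathbb W_v$ differ by $O(\epsilon h_C)$ in $\ell^1$. In particular, $\sum_l|g_l(u)-g_l(v)|=O(\epsilon h_C)$.

Second, let $\bar g$ be any convex combination of the sequences $g(u)$, $u\in C$. Since $S^r(x,u)\le\lambda(u)$,
$$\sum_{r=1}^t\sum_{u\in C}S^r(x,u)\,|g_{t-r}(u)-\bar g_{t-r}|=O(\epsilon H_C).\tag{8}$$

## V. Mixing Time Through Loop Counting

The quantity $H$ counts paths of all lengths, whereas $p$ counts paths of one length. We obtain shorter paths from the bridge by deleting loops, and longer ones by inserting loops. Classes with $h_C\gg p$ need separate treatment, because an error of $\epsilon h_C$ may then exceed $p$.

Fix a small $\delta>0$ with $1/\delta$ an integer. All $o(\cdot)$ terms refer to $n\to\infty$ with $\delta$ fixed.

### A. Classes of Large Weight

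**Lemma 1.** *If $h_C\ge p/\delta^2$, then $H_C\ge(e-O(\delta))\,p\,\mathbb E_{\mathbb B}N_C$.*

*Proof.* For a chain started in $C$, let $0=\sigma_0<\sigma_1<\cdots$ be its visits to $C$. Let $b\ge1$ be least such that $\mathbb P_u(\sigma_b<\infty)\le e^{-\delta}$ for all $u\in C$. Choose $v\in C$ with $\mathbb P_v(\sigma_{b-1}<\infty)>e^{-\delta}$. For $l\ge0$,
$$\sum_{l'>l}g_{l'}(v)=\mathbb E_v\sum_{r\ge1}g_l(X_r)\ge\mathbb E_v\sum_{k=1}^{b-1}g_l(X_{\sigma_k})+\mathbb E_v\sum_{l'>l}g_{l'}(X_{\sigma_{b-1}}).$$
The first term on the right is at least $(b-1)e^{-\delta}\bar g_l$, where $\bar g$ is a convex combination of the $g(u)$, $u\in C$, whose coefficients do not depend on $l$. Thus
$$(b-1)\bar g_l\le(e^\delta-1)\sum_{l'>l}\bar g_{l'}+O(\epsilon h_C).\tag{9}$$

Next, for $u\in C$ and $r\ge0$,
$$\sum_{k\ge0}e^{\delta\lfloor k/b\rfloor}\,\mathbb P_u(\sigma_k=r,\ \sigma_{k+b-1}<\infty)\le1.\tag{10}$$
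This is clear for $r=0$. For $r\ge1$, the terms $k<b$ total at most $\mathbb P_u(r<\sigma_b<\infty)$. By induction on $r$, the others total at most $e^\delta\mathbb P_u(\sigma_b\le r)$. The choice of $b$ gives (10).

Now start at $x$, and let $\sigma_0<\sigma_1<\cdots$ be the visits at positive times. Put $\mu_k=\mathbb E\,\bar g_{t-\sigma_k}$ and $w_k=\min\{e,e^{\delta\lfloor k/b\rfloor}\}$. For every $i\ge0$,
$$\frac{b-1}{e^\delta-1}\mu_i+\sum_{k\ge0}w_k\mu_{i+k}\le(1+O(\delta))h_C.\tag{11}$$
To see this, condition on the path up to $\sigma_i\le t$. By (9), the first term is at most $\sum_{l>t-\sigma_i}\bar g_l+o(h_C)$. In the second term, the visits followed by at least $b-1$ further visits contribute at most $\sum_{l\le t-\sigma_i}\bar g_l$, by (10). The remaining visits contribute at most $e(b-1)\max_l\bar g_l$, which is $O(\delta h_C)$ by (9).

By (8), $\sum_k|\mu_k-p\,\mathbb B(N_C>k)|=O(\epsilon H_C)$. Average (11) over $0\le i<b$, and replace $b-1$ by $b$ at a cost of at most $p/\delta\le\delta h_C$. This gives $p\,\mathbb E_{\mathbb B}\phi(N_C)\le(1+O(\delta))H_C$, where
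$$\phi(N)=\frac1b\sum_{0\le i<\min\{b,N\}}\Big(\frac b{e^\delta-1}+\sum_{0\le k<N-i}w_k\Big).$$
If $N\le b$, then $\phi(N)\ge N/(e^\delta-1)\ge eN$. If $N>b$, each parenthesis is at least
$$e^{-\delta}\int_{-\infty}^{N-b}\min\{e,e^{\delta z/b}\}\,dz\ \ge\ e^{-2\delta}\int_{-\infty}^{N}\min\{e,e^{\delta z/b}\}\,dz\ \ge\ e^{1-2\delta}N.$$
The last step uses $e^z\ge ez$. ∎

### B. Classes of Small Weight

By the pigeonhole principle, there is $D=\delta^{-i}$ with $2\le i\le1+1/\delta$ such that the classes with $Dp<h_C\le Dp/\delta$ have $\sum H_C\le\delta H$. Call $C$ *light* if $h_C\le Dp$, and *heavy* if $h_C>Dp/\delta$.

Let $\tau$ be the first positive time in a light class, and let $N_{\rm light}=\sum_{C\text{ light}}N_C$. A bridge that meets a light class spends almost all its time in light classes.

**Lemma 2.** *We have $\mathbb E_{\mathbb B}[n-N_{\rm light};\,\tau\le t]=O(\delta n)$.*

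*Proof.* Since $p\,\mathbb E_{\mathbb B}N_C\le H_C$, the classes that are neither light nor heavy contribute $O(\delta n)$. The time outside all classes contributes $o(n)$.

Let $C$ be heavy, and consider $p\,\mathbb E_{\mathbb B}[N_C;\tau\le t]$. The visits before $\tau$ contribute at most
$$\sum_{u\in C}\lambda(u)\mathbb W_u(\tau\le T)=\sum_{u\in C}\lambda(u)\mathbb E_uh(X_\tau)\le\lambda(C)Dp=O(\delta H_C).$$
By (8), the visits after $\tau$ contribute at most $h_C\,\mathbb P(C\text{ is visited after }\tau)+O(\epsilon H_C)$. As $h(X_r)$ is a supermartingale, this is $O(Dp+\epsilon H_C)=O(\delta H_C)$. Summing over $C$ finishes the proof. ∎

**Lemma 3.** *There is an integer $A=A(\delta)$ such that the following holds during $[1,t]$ with $\mathbb B$-probability at least $1-2\delta$. Every light class is visited at most $A$ times, and at most $Am$ visits to light classes occur fewer than $m$ steps after a visit to the same class.*

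*Proof.* For $r\le t$, both $M_r=g_{t-r}(X_r)$ and $Y_r=\sum_{l\ge t-r}g_l(X_r)$ are nonnegative $\mathbb P$-martingales. Up to a stopping time $\sigma\le t$, the density of $\mathbb B$ with respect to $\mathbb P$ is $M_\sigma/p$. In particular, $\mathbb B(\min_rM_r<\delta p)\le\delta$.

Call $1\le r<r'\le t$ a *repeat* if $X_r$ and $X_{r'}$ lie in the same light class and $M_{r'}\ge\delta p$. For a repeat,
$$Dp\ge Y_{r'}\ge M_{r'}+Y_r-O(\epsilon Dp)\ge Y_r+\delta p/2.$$
So during $[r,r']$ the martingale $Y$ upcrosses an interval $[i\delta p/4,(i+1)\delta p/4]$ with $0\le i<4D/\delta$.

Let $\varsigma_0=1$, and let $\varsigma_k$ be the least $r'$ in a repeat with $r\ge\varsigma_{k-1}$. Let $U$ be the number of $k\ge1$ for which this stopping time exists. By Doob's upcrossing lemma, a nonnegative martingale upcrosses $[a,b]$ at most $a/(b-a)$ times on average. Hence $\mathbb EU\le(4D/\delta)^2$. Since $M_{\varsigma_k}\le Dp$, we also have $\mathbb E_{\mathbb B}U\le D\,\mathbb EU$.

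Choose $A$ so that $\mathbb B(U\ge A)\le\delta$. On $\{U<A,\ \min_rM_r\ge\delta p\}$, any two visits $r<r'$ to one light class have some $\varsigma_k\in(r,r']$. Both claims follow. ∎

Loop counting leads to the following optimization, which we solve in Section V-C.

**Proposition 3.** *For $0<\rho<1$ and positive integers $N_1,\dots,N_V$ with sum $t'$,*
$$\sum_{i=1}^Ve^{iV/L}\,\frac{\rho^{1-N_i}}{1-\rho}\ge t'\,c(t'^2/L).$$

**Lemma 4.** *We have $\sum_{C\text{ light}}H_C\ge np\,[\,c(s)\,\mathbb B(\tau\le t)-O(\delta)\,]$.*

*Proof.* All classes in this proof are light. Let $\tau_C$ be the first positive time in $C$. As $S/\theta$ is stochastic, $\mathbb E\,\theta^{-\tau_C}\le1$, and so
$$\sum_Ch_C\ge\mathbb W\Big[\sum_{C:\,\tau_C\le T}\theta^{-\tau_C}\Big].\tag{12}$$
We bound the parts $T\le t$ and $T>t$ separately.

*Levels.* For $u\in C$, let $\rho(u)$ be the $\mathbb P_u$-probability of visiting $C$ at some time $\ge m$. The supermartingale $h(X_r)$ gives $\mathbb P_z(\text{hit }C)\le h_0(z)/\min_Ch$. By property 1, $\rho(u)$ therefore varies by $O(\epsilon)$ on $C$.

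Let $\rho_C=\min_{u\in C}\rho(u)$. Define the *level* $a_C$ by rounding $\min\{\rho_C/(1-\rho_C),3A\}$ down to a multiple of $\delta$. From any state of $C$, the expected number of returns to $C$ is at least $a_C$.

If $a_C<3A$, define $\hat\rho_C$ by $\hat\rho_C/(1-\hat\rho_C)=a_C+2\delta$. Otherwise set $\hat\rho_C=1$. For large $n$, we have $\hat\rho_C\ge\delta$ and $\hat\rho_C\ge\rho(u)$ for all $u\in C$.

*Deleting loops.* The *spaced* visits to $C$ are $\sigma_0=\tau_C$ and, recursively, the first visit $\sigma_{k+1}\ge\sigma_k+m$. Let $N_C'$ count those in $[1,t]$. Conditionally on the path up to $\tau_C$, induction on $r$ gives $\sum_k\hat\rho_C^{-k}\,\mathbb P(\sigma_k=r)\le1$, as in (10) with $b=1$. Hence
$$\begin{aligned}\mathbb W[\theta^{-\tau_C};\,\tau_C\le T\le t]&=\mathbb E\Big[\theta^{-\tau_C}\sum_{l\le t-\tau_C}g_l(X_{\tau_C})\Big]\\&\ge\mathbb E\Big[\theta^{-\tau_C}\sum_{0\le k<A}\hat\rho_C^{-k}g_{t-\sigma_k}(X_{\tau_C})\Big]\\&\ge p\,\mathbb E_{\mathbb B}\Big[\theta^{-\tau_C}\sum_{0\le k<\min\{A,N'_C\}}\hat\rho_C^{-k}\Big]-o(h_C).\end{aligned}\tag{13}$$
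The last step replaces $X_{\tau_C}$ by $X_{\sigma_k}$.

*Inserting loops.* We insert loops at a class of essentially the highest level on the path. This choice lets us recover the insertion point from the longer path.

If $\tau\le t$, call $\tau$ the first *record*. After a record $r$, the next record is the first time in $[r+m,t]$ at which the level exceeds that of $X_r$. Records are stopping times, and there are at most $1+3A/\delta$ of them.

For a path with $T=t+\Delta$ and $\Delta\ge0$, call a record $r$ a *cut* if both of the following hold:

- $X_{r+\Delta}$ lies in the class of $X_r$;
- no class of higher level is visited during $[r+\Delta+m,T]$.

A path has at most one cut. Indeed, a later cut $r'$ would give a visit of higher level at time $r'+\Delta\in[r+\Delta+m,T]$. If $\Delta=0$, the last record is a cut.

Let $F(v)=\sum_{i=1}^v\theta^{-i}$. For a cut $r$, let $V_r\le t$ be the number of classes visited during $[1,r]\cup[r+\Delta+m,T]$. The $\tau_C$ are distinct, so the integrand in (12) is at least $F(V_r)$.

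Fix a prefix that ends at a record $r$, with $X_r=u\in C$. For $v\in C$, let $I(v)$ be the $\mathbb W_v$-integral of $F(V_r)$ over suffixes that have $T=t-r$ and visit no higher level during $[m,T]$. Given the prefix, this integrand depends only on the suffix from time $m$ onward, and it is $O(n)$. Thus $I(v)=I(u)+o(np)$.

The continuations with $\Delta\ge1$ for which $r$ is a cut therefore contribute at least
$$\sum_{\Delta\ge1}\sum_{v\in C}S^\Delta(u,v)I(v)\ge a_CI(u)-o(np).$$
Sum over prefixes, whose total weight is at most $1+3A/\delta$. Uniqueness of the cut prevents double counting. So the part $T>t$ of (12) is at least
$$p\,\mathbb E_{\mathbb B}[aF(V);\,\tau\le t]-o(np).\tag{14}$$
Here $a$ is the level of the last record and $V$ is the number of classes visited during $[1,t]$. We used $V_r\ge V-m$ on the bridge.

*Combining the bounds.* By (12)–(14), $\sum_CH_C\ge p\,\mathbb E_{\mathbb B}[\Xi;\tau\le t]-o(np)$, where
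$$\Xi=\sum_{C:\,\tau_C\le t}\theta^{-\tau_C}\sum_{0\le k<\min\{A,N_C'\}}\hat\rho_C^{-k}+aF(V).$$
Work on the event of Lemma 3, with $\tau\le t$. If $a=3A$, then $\Xi\ge3AV\ge3N_{\rm light}$.

Otherwise, discard the classes of level above $a$. They are visited only within $m$ steps after a record, hence $o(n)$ times in all. List the remaining $V'$ classes in order of first visit, with spaced counts $N_1,\dots,N_{V'}$. By Lemma 3, these counts sum to $t'=N_{\rm light}-o(n)$.

Define $\rho$ by $\rho/(1-\rho)=a+2\delta$, so that $\hat\rho_C\le\rho$ for the remaining classes. Then
$$\Xi\ge\sum_{i=1}^{V'}\theta^{-i}\Big(\sum_{0\le k<N_i}\rho^{-k}+a\Big)\ge(1-2\delta)\sum_{i=1}^{V'}\theta^{-i}\frac{\rho^{1-N_i}}{1-\rho}.$$
Since $\lambda(\mathcal X)\ge(1-\epsilon)V'$ and $V'\le n$, we have $\theta^{-i}\ge(1-o(1))e^{iV'/L}$. Proposition 3 now gives $\Xi\ge(1-3\delta)\,t'c(t'^2/L)$.

As $c$ is Lipschitz and below $3$, both cases yield
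$$\Xi\ge nc(s)-O(n-N_{\rm light})-O(\delta n).$$
Take expectations and apply Lemmas 2 and 3. ∎

*Proof of Theorem 2.* Lemma 1 applies to every class that is not light. On $\{\tau>t\}$, the bridge visits no other classes. Hence
$$\sum_{C\text{ not light}}H_C\ge np\,[\,e\,\mathbb B(\tau>t)-O(\delta)\,].$$
Adding Lemma 4 and using $c(s)<e$ gives $H\ge np\,(c(s)-O(\delta))$ for large $n$. Finally, $\delta$ is arbitrarily small. ∎

### C. Complete Traversals Are Optimal

*Proof of Proposition 3.* In this proof, put $s=t'^2/L$, $w=t'/V$, $\kappa=s/w^2$ and $\beta=-\log\rho$. Write $w=j+a$, with $j$ an integer and $0\le a<1$. With $N(u)=N_{\lceil uV\rceil}$, it suffices to show that
$$\mathcal I:=\frac1{w(1-\rho)}\int_0^1e^{\kappa u+\beta(N(u)-1)}\,du\ge c(s).$$

Suppose $\kappa\le\beta$. Comparing successive differences shows that $j+1_{\{u<a\}}$ minimizes $e^{\kappa u+\beta N}-(e^\beta-1)e^{\kappa a+\beta j}N$ over integers $N$. This minimizer has the same integral as $N(u)$, so
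$$\mathcal I\ge\frac{\rho^{1-j}}{w(1-\rho)}\big[G(\kappa)+(\rho^{-1}-1)\,aG(a\kappa)\big].\tag{15}$$
At $\kappa=\beta$, the right side equals $e^{\beta w}/(\beta w)\ge e$. As $\mathcal I$ increases with $\kappa$, this settles all $\kappa\ge\beta$. If $a=0$, then (15) is at least $c_j(s)$. So assume $\kappa<\beta$ and $a>0$.

We use the following *chord bound*. If $(P,\omega)$ lies on the segment joining $(\psi(j)/j,\,j^{-2})$ to $(\psi(j+1)/(j+1),\,(j+1)^{-2})$, then $PG(s\omega)\ge c(s)$. Indeed, at a critical point of $\log(PG(s\omega))$ along the segment, the second derivative is a positive multiple of $(\log G)''-((\log G)')^2$. This is negative by (6), so the minimum is at an endpoint.

*Case $j=1$.* Let $z=2\sqrt a/(1+a)\in(0,1)$. Minimizing (15) over $\rho$ and using the convexity of $\sqrt G$ gives
$$\mathcal I\ge\frac{\big(\sqrt{G(\kappa)}+\sqrt{aG(a\kappa)}\big)^2}{1+a}\ge(1+z)\,G\Big(s\,\frac{1-z/2}{1+a}\Big).$$
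Now $1/(1+a)\ge1-z^2/2$ and $(1-z/2)(1-z^2/2)\ge1-3z/4$. The chord bound applies at $(1+z,\,1-3z/4)$.

*Case $j\ge2$.* As a function of $r=1/\rho$, the bracket in (15) divided by $G(\kappa)$ is the affine interpolant of $r^a$ at $r=1$ and $r=e^\kappa$. For $r>e^\kappa$, the interpolation remainder shows that it exceeds $r^a$ by at least $\frac12a(1-a)r^{a-2}(r-1)(r-e^\kappa)$. Therefore
$$\frac{\mathcal I}{c_w(s)}\ge\frac{\rho^{1-w}}{(1-\rho)\psi(w)}\Big(1+\frac{a(1-a)}2(1-\rho)(1-\rho e^\kappa)\Big).\tag{16}$$
Both factors are at least $1$, so we may assume $c_w(s)<c_{j+1}(s)$.

Put $v=1/w$, $v_0=1/j$ and $v_1=1/(j+1)$. By (5) and (6), our assumption gives
$$\frac s2(v^2-v_1^2)<\sum_{i\ge1}\frac{v^i-v_1^i}{i(i+1)}.$$
We have $1/(v+v_1)\le w/2+1/4$, and $v^i-v_1^i\le\frac i2v^{i-2}(v^2-v_1^2)$ for $i\ge2$. Since $v\le1/2$, it follows that
$$\kappa<\frac v2+\frac{v^2}4+\sum_{i\ge2}\frac{v^i}{i+1}\le-\log(1-v)-\frac{11v}{24}.$$
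Thus $(1-v)e^\kappa\le1-0.4v$ and $e^\kappa\le2$.

Write $1-\rho=v(1-\eta)$ and $B=a(1-a)v^2/2\le1/32$. The first factor in (16) is at least $e^{-\eta}/(1-\eta)\ge1+\eta_+^2/2$. Also, $(1-\rho)(1-\rho e^\kappa)\ge v^2(0.4-2.4\eta_+)$. Hence
$$\frac{\mathcal I}{c_w(s)}\ge1+B(16\eta_+^2-2.4\eta_++0.4)\ge1+0.3B.\tag{17}$$

By (5), $P(v):=v\psi(1/v)$ is a constant times a geometric mean of affine functions, so it is concave. Let $\bar P$ be the chord value at $\omega=v^2$. Concavity, $P(1/2)=2$ and $P(1/3)=9/4$ give
$$\bar P-P(v)\le\frac{P(v_1)-P(v_0)}{v_0-v_1}\cdot\frac{(v_0-v)(v-v_1)}{v_0+v_1}\le\frac32\cdot\frac{2B}{2j+1}\le0.3B\,P(v).$$
With (17), this yields $\mathcal I\ge\bar P\,G(sv^2)\ge c(s)$. ∎

## VI. By-product: Exact Surprise Probabilities

Consider any Markov chain on $k+1$ states, and let $\tau_y$ be the hitting time of $y$. Norris et al. proved that $\mathbb P_x(\tau_y=t)\le(k+1)/t$ [6, Proposition 1.1]. They also showed that the Kozma–Zeitouni cycle comes within a factor of $8$ for $t\ge2(k+1)$ [6, Claim 2.1]. See [7] for recent work on the reversible case. Loop counting at a single state gives the exact maximum when $k$ divides $t$.

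**Theorem 3.** *For every Markov chain on $k+1$ states, all $x\ne y$ and all $t\ge k$,*
$$\mathbb P_x(\tau_y=t)\le\frac1{\psi(t/k)}=\frac kt\Big(1-\frac kt\Big)^{t/k-1}.$$
*If $k$ divides $t$, some chain attains equality.*

*Proof.* Let $p=\mathbb P_x(\tau_y=t)>0$. Conditionally on $\tau_y=t$, some state $z\ne y$ has mean number of visits $w\ge t/k$ during $[0,t-1]$. Let $b_i$ be the conditional probability of exactly $i$ visits. Let $q=\mathbb P_x(\tau_z<\tau_y)$, and let $\rho<1$ be the probability of returning from $z$ to $z$ before hitting $y$.

Decompose the path at its visits to $z$. For $i\ge1$, this gives $pb_i\le q\rho^{i-1}(1-\rho)\pi_i$. Here $\pi_i$ is the probability that an initial piece, $i-1$ loops and a final piece, drawn independently from their conditional laws, have total length $t$. If $\rho=0$, only $i=1$ occurs. Loops have positive length, so $\sum_i\pi_i\le1$. Also $pb_0\le1-q$.

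By Jensen's inequality,
$$\frac1p\ge b_0+\sum_{i\ge1}b_i\frac{\rho^{1-i}}{1-\rho}\ge b_0+(1-b_0)\,\psi\Big(\frac w{1-b_0}\Big)\ge\psi(w)\ge\psi(t/k).$$
The third step holds because $(\psi(w)-1)/w$ is increasing, by (5).

For $t=jk$, take the cycle $R$ of Proposition 1 with return probability $1-1/j$, and let $x=1$ and $y=0$. This chain attains equality. ∎

## References

[1] B. Zamanlooy, S. Asoodeh, M. Diaz, and F. P. Calmon, "$\mathsf E_\gamma$-mixing time," in *Proc. IEEE Int. Symp. Information Theory (ISIT)*, 2024, pp. 3474–3479.

[2] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, pp. 219–227, 1957.

[3] T. Nuradha, I. George, and C. Hirche, "Non-linear strong data-processing for quantum hockey-stick divergences," arXiv:2512.16778, 2025.

[4] T. Nuradha, I. George, and C. Hirche, "Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms," arXiv:2601.16845, 2026.

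[5] A. Vandenbroucque, A. R. Esposito, and M. Gastpar, "Contraction of Rényi divergences for discrete channels," arXiv:2609.34570, 2026.

[6] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[7] R. Chiclana, "Nonconcentration of hitting times for random walks on graphs," arXiv:2605.17513, 2026.
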